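# Almost Sure Strong Convergence of Inertial Extragradient Methods with Noisy Evaluations for ρ-Demicontractive Fixed Point Problems and Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khunpanuk, Panyanak and Pakkaranang proved that two inertial extragradient methods converge strongly to the minimum-norm common solution of a Lipschitz pseudomonotone variational inequality and a demicontractive fixed point problem. They assume weak continuity, demiclosedness and exact evaluation of both mappings. We keep their hypotheses on the problem, in slightly weaker form, and allow conditionally unbiased errors with $p$-th moments at most $\sigma_k^p$, where $p>1$. Once a vanishing floor is added to the step size rule, both methods converge strongly with probability one, for all such problems and errors, if and only if $\sum_k\sigma_k^p<\infty$ and $\sum_j e^{-c/V_j}<\infty$ for every $c>0$. Here $V_j$ is the sum of $\sigma_k^2$ over the $j$-th block of iterations whose anchoring weights add up to about one. For errors that do not decay, we give a third method that uses one sample of each mapping per iteration. A single choice of its parameters works for all these problems and every $p>1$. If the errors have only a first moment, no algorithm can guarantee convergence to the minimum-norm solution.

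**Keywords:** variational inequalities; fixed point problem; subgradient extragradient method; Tseng's extragradient method; stochastic approximation; strong convergence

**MSC:** 47H09; 47J20; 47J25; 62L20; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A,T:\mathcal H\to\mathcal H$. This paper concerns points that solve two problems at once. The first is the variational inequality

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C, \tag{1}$$

with solution set $VI(C,A)$. Korpelevich's extragradient method [2] solves it with two projections onto $C$ per iteration. Both of its standard variants start from $y_k=P_C(u_k-\lambda Au_k)$ and avoid the second projection. The subgradient extragradient method [3] projects $u_k-\lambda Ay_k$ onto a half-space containing $C$, while Tseng's method [4] sets $u_{k+1}=y_k+\lambda(Au_k-Ay_k)$.

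The second problem is

$$\text{find } x\in\mathcal H \text{ such that } Tx=x, \tag{2}$$

with solution set $\operatorname{Fix}(T)$. Convergence in norm is commonly obtained by Halpern's device [5], which pulls each iterate towards an anchor with a weight $\beta_k$, where $\beta_k\to0$ and $\sum\beta_k=\infty$.

Following Tan et al. [6,7], Khunpanuk, Panyanak and Pakkaranang [1] combined these ideas with inertia and a non-monotone step size of the kind used in [8]. Their Theorems 1 and 2 give strong convergence to the minimum-norm point of $VI(C,A)\cap\operatorname{Fix}(T)$, for pseudomonotone $A$ and demicontractive $T$. Every value of $A$ and $T$ is assumed exact. In many applications these values are expectations and can only be sampled.

The closest results with sampling fall into three groups.

- **Growing batches.** For pseudomonotone problems in $\mathbb R^n$, Iusem et al. [9] and Boţ et al. [10] obtain almost sure convergence from batches of $N_k$ samples with $\sum1/N_k<\infty$. A recent line search method is given in [11].
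- **Single samples.** These results need a strict form of monotonicity or pseudomonotonicity [12,13], no constraints [14], or an oracle that is Lipschitz in mean and can be queried at several points with the same sample [15]. They are finite-dimensional and assume finite variance. On the other hand, [14,15] cover some operators that are not pseudomonotone.
- **Anchored methods.** Stochastic Tikhonov regularization [16] needs a monotone operator, and the stochastic Halpern iterations of [17,18] need a nonexpansive mapping. Neither property is available here.

This leads to the following question.

*Exactly how much noise can the methods of [1] tolerate, and can their conclusion be reached when the noise does not decay?*

We answer both parts for conditionally unbiased errors, under conditions (A1)–(A3) below. Theorem 1 gives a necessary and sufficient condition on the moment bounds $\sigma_k$. The only change to the iterations is a vanishing floor on the step size, and the case $\sigma_k=0$ recovers the theorems of [1]. Estimating the errors through their norms would require $\sigma_k$ to be small compared with $\beta_k$. Given enough moments, the true threshold is $\sqrt{\beta_k}$ up to a logarithmic factor.

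Theorem 2 treats noise of constant size with any moment of order $p>1$. It uses one sample of each mapping per iteration and no constant of the problem. Example 3 shows that $p=1$ is impossible for every algorithm. To our knowledge these results are new, including the finite-dimensional case of Theorem 2.

Section 2 collects the assumptions and auxiliary lemmas. Section 3 contains the algorithms and the two theorems. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For $y\in C$, let $N_C(y)=\{n:\langle n,x-y\rangle\le0\ \forall x\in C\}$. The following facts are standard.

1. $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.
2. $x-P_Cx\in N_C(P_Cx)$.
3. $\|P_Cx-s\|^2\le\|x-s\|^2-\|x-P_Cx\|^2$ for $s\in C$.

**Definition 1.** The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\mathcal H$. For $0\le\rho<1$, the mapping $T$ is *$\rho$-demicontractive* if

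$$\langle x-Tx,x-s\rangle\ge\tfrac{1-\rho}{2}\|x-Tx\|^2\qquad\forall x\in\mathcal H,\ s\in\operatorname{Fix}(T). \tag{3}$$

The mapping $I-T$ is *demiclosed at zero* if $x_i\rightharpoonup x$ and $x_i-Tx_i\to0$ imply $Tx=x$.

We assume the following throughout.

- **(A1)** $\Omega:=VI(C,A)\cap\operatorname{Fix}(T)\ne\emptyset$.
- **(A2)** $A$ is pseudomonotone and $L$-Lipschitz. Moreover, $x_i\in C$, $x_i\rightharpoonup x$ and $\|Ax_i\|\to0$ imply $x\in VI(C,A)$.
- **(A3)** $T$ is $\rho$-demicontractive and $I-T$ is demiclosed at zero.

The last part of (A2) holds if $A$ is sequentially weakly continuous, as in [1], and also if $A$ is monotone. To ensure measurability, we take $\mathcal H$ separable and $T$ Borel. Neither is needed when the evaluations are exact.

By Minty's lemma,

$$VI(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}. \tag{4}$$

By (3) and (4), $\Omega$ is closed and convex. We put $r=P_\Omega(0)$.

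Fix $\beta_k\in(0,1)$ with $\beta_k\to0$ and $\sum\beta_k=\infty$. Set

$$B_k=\beta_1+\dots+\beta_k,\qquad I_j=\{k:j-1<B_k\le j\}.$$

The *blocks* $I_j$ are finite intervals that partition $\mathbb N$, and $\sum_{k\in I_j}\beta_k\to1$. The next notion is the Kushner–Clark condition [19] on this time scale.

**Definition 2.** A real sequence $\{X_k\}$ is *negligible* if

$$\max\Big\{\Big|\sum_{k=m}^nX_k\Big|:\ m,n\in I_j,\ m\le n\Big\}\to0\quad\text{as } j\to\infty.$$

Negligible sequences tend to zero and form a linear space. This space contains every sequence that is $o(\beta_k)$ and the terms of every convergent series. It also contains every sequence dominated in absolute value by a nonnegative negligible sequence.

An interval $[m,n]$ meets at most $2+\sum_{k=m}^n\beta_k$ blocks. Hence, if $\{X_k\}$ is negligible and $\eta>0$, then

$$\Big|\sum_{k=m}^nX_k\Big|\le\eta\Big(2+\sum_{k=m}^n\beta_k\Big)\qquad\text{for all large } m \text{ and all } n\ge m. \tag{5}$$

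**Lemma 1.** *Let $W_k\ge0$ and $\delta>0$, and let $\{X_k\}$ be negligible. If*

$$W_{k+1}\le(1-\beta_k)W_k+\delta\beta_k+(1+W_k)X_k$$

*for all large $k$, then $\limsup W_k\le\delta$.*

**Proof.** Put $q_k=\log(1+W_k)$. Since $\log(1+x)\le x$,

$$q_{k+1}\le q_k-\beta_k\frac{W_k-\delta}{1+W_k}+X_k.$$

Fix $\delta'>\delta$ and $0<\eta<\eta_0:=(\delta'-\delta)/(1+\delta')$. If $m$ is large and $W_k>\delta'$ for $m\le k<n$, then (5) gives

$$q_n\le q_m+2\eta-(\eta_0-\eta)\sum_{k=m}^{n-1}\beta_k.$$

Since $q_n\ge0$, it follows that $W_k\le\delta'$ infinitely often. At every such index, $q_{k+1}\le\log(1+\delta')+o(1)$. Applying the last display after the most recent such index, we obtain $\limsup q_n\le\log(1+\delta')+2\eta$. Let $\eta\downarrow0$ and then $\delta'\downarrow\delta$. ∎

**Lemma 2** (Freedman [22]). *Let $Y_1,\dots,Y_n$ be real martingale differences with $|Y_i|\le h$, whose conditional variances have sum at most $U$ almost surely. Then, for $x>0$,*

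$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{i\le m}Y_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2U+2hx}\Big).$$

For $p>1$ and numbers $\sigma_k\ge0$, put $V_j=\sum_{k\in I_j}\sigma_k^2$. Our noise condition is

$$\sum_k\sigma_k^p<\infty\qquad\text{and}\qquad\sum_je^{-c/V_j}<\infty\quad\text{for every } c>0, \tag{6}$$

where $e^{-c/0}=0$. For $p\le2$ the first part implies the second, because $e^{-c/x}\le x/c$. The second part has the form of Prokhorov's criterion for the strong law of large numbers [21]. The next proof uses truncation in the manner of Fuk and Nagaev [20].

**Lemma 3.** *Let $\{\mathcal G_k\}$ be a filtration. Let $e_k$ be $\mathcal G_{k+1}$-measurable random vectors in a Hilbert space such that*

$$\mathbb E[e_k\mid\mathcal G_k]=0,\qquad\mathbb E[\|e_k\|^p\mid\mathcal G_k]\le\sigma_k^p, \tag{7}$$

*and assume (6). Then:*

*(i) $\{\|e_k\|^2\}$ is negligible almost surely;*

*(ii) if $m_k$ is $\mathcal G_k$-measurable and $\sup_k\|m_k\|<\infty$ almost surely, then $\{\langle e_k,m_k\rangle\}$ is negligible almost surely.*

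**Proof.** Replacing $m_k$ by $R^{-1}m_k\mathbf 1_{\{\|m_k\|\le R\}}$ for each $R\in\mathbb N$, we may assume $\|m_k\|\le1$. Put

$$M_j=\sum_{k\in I_j}\sigma_k^p,\qquad h_j=M_j^{1/(2p)}.$$

Since $\sum M_j<\infty$, we need only consider blocks with $0<M_j\le1$. Call $k\in I_j$ *large* if $\|e_k\|>h_j$.

The conditional probability that $k$ is large is at most $\sigma_k^p/h_j^p$. Thus $I_j$ contains two large indices with probability at most $(M_j/h_j^p)^2=M_j$. By the Borel–Cantelli lemma, almost surely every late block contains at most one large index. Moreover $\sum\|e_k\|^p<\infty$ almost surely, so $e_k\to0$. The large indices therefore make a negligible contribution in both (i) and (ii).

Let $Y_k$ be $\|e_k\|^2$ in case (i) and $\langle e_k,m_k\rangle$ in case (ii), except that $Y_k=0$ when $k$ is large. Put $q=\min\{p,2\}$ and $U_j=\sum_{k\in I_j}\sigma_k^q$. By (6), $\sum_je^{-c/U_j}<\infty$ for all $c>0$. In particular, $U_j\to0$. Since $h_j\le1$, for $k\in I_j$ we have

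$$|Y_k|\le h_j,\qquad\mathbb E[Y_k^2\mid\mathcal G_k]\le\mathbb E\big[\|e_k\|^2\mathbf 1_{\{\|e_k\|\le h_j\}}\mid\mathcal G_k\big]\le\sigma_k^q.$$

In case (i), the sum over $I_j$ of $|\mathbb E[Y_k\mid\mathcal G_k]|$ is at most $U_j$. In case (ii), the zero mean in (7) bounds this sum by $M_j/h_j^{p-1}\le M_j^{1/2}$. So the conditional means are negligible.

Apply Lemma 2 to $Y_k-\mathbb E[Y_k\mid\mathcal G_k]$, $k\in I_j$, with $h=2h_j$. The probability that a partial sum reaches $x$ in absolute value is at most

$$2\exp\Big(-\frac{x^2}{4U_j}\Big)+2\exp\Big(-\frac{x}{8h_j}\Big).$$

The first term is summable in $j$. The second is $O(h_j^{2p})=O(M_j)$, so it is summable too. The Borel–Cantelli lemma completes the proof. ∎

Convergence proofs such as that of [1] use demiclosedness along a subsequence, through the lemma of Saejung and Yotkaew [24]. We turn that step into a deterministic inequality that can be applied at every iteration. For $t,z\in\mathcal H$, $y\in C$ and $n\in N_C(y)$, define

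$$\mathcal R(t,y,n,z)=\|t-y\|^2+\|Ay+n\|^2+\|t-z\|^2+\|Tz-z\|^2.$$

**Lemma 4.** *For every $\delta>0$ there is $M>0$ such that, for all such $t,y,n,z$,*

$$2\langle-r,t-r\rangle\le\delta+\tfrac14\|t-r\|^2+M\,\mathcal R(t,y,n,z).$$

**Proof.** Otherwise there are $(t_i,y_i,n_i,z_i)$ violating the inequality with $M=i$. Then $\{t_i\}$ is bounded and $\mathcal R(t_i,y_i,n_i,z_i)\to0$. Along a subsequence, $t_i$, $y_i$ and $z_i$ converge weakly to one point $x\in C$, and $2\langle-r,x-r\rangle\ge\delta$. By (A3), $Tx=x$.

We show that $x\in VI(C,A)$, using the perturbation argument of [23]. If $\liminf\|Ay_i\|=0$, this follows from (A2). Otherwise fix $v\in C$. Since $\langle Ay_i,v-y_i\rangle\ge\langle Ay_i+n_i,v-y_i\rangle\to0$, we have

$$\eta_i:=\max\{0,-\langle Ay_i,v-y_i\rangle\}\to0.$$

The points $v_i=v+\eta_iAy_i/\|Ay_i\|^2$ converge to $v$ and satisfy $\langle Ay_i,v_i-y_i\rangle\ge0$. By pseudomonotonicity, $\langle Av_i,v_i-y_i\rangle\ge0$. In the limit $\langle Av,v-x\rangle\ge0$, and (4) applies.

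Thus $x\in\Omega$. Since $r=P_\Omega(0)$, this gives $\langle-r,x-r\rangle\le0$, a contradiction. ∎

## 3. Main Results

A *noisy evaluation* of $G\in\{A,T\}$ at $x$ returns

$$Gx+(1+\|x\|)e,$$

where $e$ is random. Thus the error may grow linearly with $x$, and purely additive errors are included. A sequence of errors $\{e_k\}$ is *of class $(p,\{\sigma_k\})$* if (7) holds for a filtration such that $e_k$ is $\mathcal G_{k+1}$-measurable and everything computed before the corresponding evaluation is $\mathcal G_k$-measurable.

All three algorithms begin with the inertial step of [1]. Fix numbers $\epsilon_k\ge0$ with $\epsilon_k=o(\beta_k)$, and set

$$t_k=(1-\beta_k)\big(u_k+\theta_k(u_k-u_{k-1})\big),\qquad|\theta_k|\,\|u_k-u_{k-1}\|\le\epsilon_k. \tag{8}$$

The coefficient $\theta_k$ may depend on the past.

---

**Algorithm 1** (Inertial subgradient extragradient method with noisy evaluations)

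**Step 0.** Choose $u_0,u_1\in\mathcal H$, $\lambda_1>0$ and $\mu\in(0,1)$. Choose $\kappa_k\ge0$ with $\sum\kappa_k<\infty$, and $\alpha_k$ with $0<\inf\alpha_k\le\sup\alpha_k<1-\rho$. Choose a nonincreasing floor $\ell_k>0$ with $\ell_k\to0$ and $\beta_k=o(\ell_k^2)$, for example $\ell_k=\sup_{i\ge k}\beta_i^{1/3}$.

**Step 1.** Compute $t_k$ by (8).

**Step 2.** Obtain $g_k=At_k+\zeta_k$ and set $y_k=P_C(t_k-\lambda_kg_k)$.

**Step 3.** Obtain $g_k'=Ay_k+\zeta_k'$ and set $z_k=P_{\mathcal X_k}(t_k-\lambda_kg_k')$, where
$$\mathcal X_k=\{x:\langle t_k-\lambda_kg_k-y_k,x-y_k\rangle\le0\}.$$

**Step 4.** Obtain $Tz_k+\zeta_k''$ and set $u_{k+1}=(1-\alpha_k)z_k+\alpha_k(Tz_k+\zeta_k'')$.

**Step 5.** Set
$$\lambda_{k+1}=\min\big\{\lambda_k+\kappa_k,\ \max\{\ell_k,Q_k\}\big\},\qquad Q_k=\frac{\mu(\|t_k-y_k\|^2+\|z_k-y_k\|^2)}{2\langle g_k-g_k',z_k-y_k\rangle},$$
with $Q_k=\infty$ if the denominator is not positive.

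---

**Algorithm 2** (Inertial Tseng method with noisy evaluations)

Proceed as in Algorithm 1, but in Steps 3 and 5 use
$$z_k=y_k+\lambda_k(g_k-g_k'),\qquad Q_k=\frac{\mu\|t_k-y_k\|}{\|g_k-g_k'\|},$$
with $Q_k=\infty$ if $g_k=g_k'$.

---

In both algorithms,

$$\zeta_k=(1+\|t_k\|)e_k,\qquad\zeta_k'=(1+\|y_k\|)e_k',\qquad\zeta_k''=(1+\|z_k\|)e_k''.$$

Noise can make $Q_k$ arbitrarily small, which is the reason for the floor. We omit the stopping test $t_k=y_k$ of [1], since it says nothing about $T$. The bound $\sup\alpha_k<1-\rho$ is implicit in the passage from (47) to (48) in [1].

From now on, write $\varphi_k=\|u_k-r\|^2$ and $a_k=\|t_k-y_k\|$.

**Lemma 5.** *Let $t_k$ satisfy (8). For every $\delta>0$ there are deterministic $M$ and $k_\delta$ such that*

$$\|t_k-r\|^2\le(1-\beta_k)\varphi_k+\delta\beta_k+M\beta_k\,\mathcal R(t_k,y,n,z)$$

*for all $k\ge k_\delta$, $y\in C$, $n\in N_C(y)$ and $z\in\mathcal H$.*

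**Proof.** We have $t_k-r=(1-\beta_k)\big(u_k-r+\theta_k(u_k-u_{k-1})\big)-\beta_kr$. Hence

$$\|t_k-r\|^2\le(1-\beta_k)^2(\sqrt{\varphi_k}+\epsilon_k)^2+2\beta_k\langle-r,t_k-r\rangle.$$

The first term is at most $(1-2\beta_k)\varphi_k+o(\beta_k)(1+\varphi_k)$. To the second, apply Lemma 4 with $\delta/2$ and use $\|t_k-r\|^2\le2\varphi_k+o(1)$. This gives

$$\|t_k-r\|^2\le(1-\tfrac32\beta_k)\varphi_k+\tfrac\delta2\beta_k+o(\beta_k)(1+\varphi_k)+M\beta_k\mathcal R(t_k,y,n,z).$$

The $o(\cdot)$ term is deterministic, so the claim follows. ∎

For Algorithms 1 and 2, also write $b_k=\|z_k-y_k\|$ and $\nu_k=\|\zeta_k\|+\|\zeta_k'\|+\|\zeta_k''\|$.

**Lemma 6.** *Along every run of Algorithm 1 or 2, whatever the errors, $\{\lambda_k\}$ is bounded. For all large $k$ we have $\lambda_k\ge\ell_k$ and*

$$\|z_k-r\|^2\le\|t_k-r\|^2-\tfrac{1-\mu}{4}(a_k^2+b_k^2)-2\lambda_k\langle\zeta_k',y_k-r\rangle+2\nu_k^2. \tag{9}$$

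**Proof.** Since $0<\lambda_{k+1}\le\lambda_k+\kappa_k$, the steps converge to some $\lambda_\infty\ge0$. Induction gives $\lambda_k\ge\min\{\lambda_1,\ell_k\}$. Put $\bar\mu=(1+\mu)/2$. We claim that, for large $k$,

$$2\lambda_k\langle g_k-g_k',z_k-y_k\rangle\le\bar\mu(a_k^2+b_k^2)+2\nu_k^2\qquad\text{in Algorithm 1}, \tag{10}$$

$$b_k^2=\lambda_k^2\|g_k-g_k'\|^2\le\bar\mu a_k^2+\nu_k^2\qquad\text{in Algorithm 2}. \tag{11}$$

Suppose $\lambda_\infty>0$. Then eventually $\lambda_{k+1}>\ell_k$, so $\lambda_{k+1}\le Q_k$. Since $\lambda_k/\lambda_{k+1}\to1$, both estimates follow.

Suppose $\lambda_\infty=0$. From $\|g_k-g_k'\|\le La_k+\nu_k$ we get $\lambda_k^2\|g_k-g_k'\|^2\le\bar\mu^2a_k^2+\nu_k^2$ eventually. This gives (11). It also gives (10), by Young's inequality and $\bar\mu\ge1/2$.

By (4), $\langle g_k',y_k-r\rangle\ge\langle\zeta_k',y_k-r\rangle$. In Algorithm 1 we have $r\in C\subset\mathcal X_k$ and $z_k\in\mathcal X_k$. Therefore

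$$\begin{aligned}
\|z_k-r\|^2&\le\|t_k-r\|^2-\|t_k-z_k\|^2+2\lambda_k\langle g_k',r-z_k\rangle\\
&\le\|t_k-r\|^2-a_k^2-b_k^2+2\langle t_k-\lambda_kg_k'-y_k,z_k-y_k\rangle-2\lambda_k\langle\zeta_k',y_k-r\rangle\\
&\le\|t_k-r\|^2-a_k^2-b_k^2+2\lambda_k\langle g_k-g_k',z_k-y_k\rangle-2\lambda_k\langle\zeta_k',y_k-r\rangle.
\end{aligned}$$

Now (10) yields (9).

In Algorithm 2 we have $t_k-z_k=\lambda_k(g_k'+n_k)$, where

$$n_k=(t_k-y_k)/\lambda_k-g_k\in N_C(y_k). \tag{12}$$

Consequently,

$$\begin{aligned}
\|z_k-r\|^2&=\|t_k-r\|^2-a_k^2+b_k^2-2\langle t_k-z_k,y_k-r\rangle\\
&\le\|t_k-r\|^2-a_k^2+b_k^2-2\lambda_k\langle\zeta_k',y_k-r\rangle.
\end{aligned}$$

With $c=(1-\bar\mu)/2=(1-\mu)/4$, inequality (11) gives $(1+c)b_k^2\le(1-c)a_k^2+2\nu_k^2$. This proves (9). ∎

**Theorem 1.** *Let $p>1$ and $\sigma_k\ge0$, and consider Algorithm 1 or Algorithm 2.*

*(a) Suppose that (A1)–(A3) and (6) hold, and that $\{e_k\}$, $\{e_k'\}$, $\{e_k''\}$ are of class $(p,\{\sigma_k\})$. Then $\|u_k-r\|\to0$ almost surely, where $r=P_\Omega(0)$.*

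*(b) Suppose that (6) fails. Then there are a problem in $\mathbb R$ satisfying (A1)–(A3) and errors of class $(p,\{\sigma_k\})$ for which $\mathbb P(u_k\to r)=0$, whatever the starting points and the coefficients $\theta_k$ allowed by (8).*

**Proof.** Put $v_k=z_k+\alpha_k(Tz_k-z_k)$, so that $u_{k+1}=v_k+\alpha_k\zeta_k''$. By (3),

$$\|v_k-r\|^2\le\|z_k-r\|^2-\alpha_k(1-\rho-\alpha_k)\|Tz_k-z_k\|^2. \tag{13}$$

**Claim 1.** *Under the hypotheses of (a), the following sequence is almost surely negligible:*

$$X_k=\frac{-2\lambda_k\langle\zeta_k',y_k-r\rangle+2\alpha_k\langle\zeta_k'',v_k-r\rangle+4\nu_k^2}{1+\varphi_k}.$$

By Lemma 3(i), almost surely the squared norms of $e_k,e_k',e_k''$ are negligible. In particular, these errors are bounded. The steps $\lambda_k$ are bounded, $A$ is Lipschitz, and both projections are nonexpansive and fix $r$. Together with (13), this shows that on almost every path there is a constant $K$ with

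$$\|t_k\|+\|y_k\|+\|z_k\|+\|v_k\|\le K\sqrt{1+\varphi_k}\qquad\text{for all } k.$$

Hence $\nu_k^2/(1+\varphi_k)$ is negligible. The rest of $X_k$ equals $\langle e_k',m_k'\rangle+\langle e_k'',m_k''\rangle$, where

$$m_k'=-\frac{2\lambda_k(1+\|y_k\|)(y_k-r)}{1+\varphi_k},\qquad m_k''=\frac{2\alpha_k(1+\|z_k\|)(v_k-r)}{1+\varphi_k}.$$

These sequences are almost surely bounded. Each multiplier is determined before the evaluation whose error it multiplies. So Lemma 3(ii) applies.

**Claim 2.** *Assertion (a) holds.*

Fix a path on which Claim 1 holds, and put $\Gamma_k=a_k^2+b_k^2+\|Tz_k-z_k\|^2$. By (9) and (13), there is $c>0$ such that, for large $k$,

$$\varphi_{k+1}\le\|t_k-r\|^2-c\,\Gamma_k-2\lambda_k\langle\zeta_k',y_k-r\rangle+2\alpha_k\langle\zeta_k'',v_k-r\rangle+3\nu_k^2.$$

With $n_k$ as in (12), we have

$$\|Ay_k+n_k\|\le(\ell_k^{-1}+L)a_k+\nu_k,\qquad\|t_k-z_k\|\le a_k+b_k.$$

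Thus $\mathcal R(t_k,y_k,n_k,z_k)=O(\ell_k^{-2}\Gamma_k+\nu_k^2)$.

Fix $\delta>0$. Since $\beta_k=o(\ell_k^2)$, the last term in Lemma 5 is eventually at most $c\,\Gamma_k+\nu_k^2$. Therefore

$$\varphi_{k+1}\le(1-\beta_k)\varphi_k+\delta\beta_k+(1+\varphi_k)X_k$$

for all large $k$. Lemma 1 gives $\limsup\varphi_k\le\delta$, and $\delta$ is arbitrary.

**Claim 3.** *Assertion (b) holds.*

Take $\mathcal H=C=\mathbb R$, $A=0$ and $T=I$, so that $r=0$. Evaluate $A$ exactly. Let $\zeta_k''=\xi_k$, where the $\xi_k$ are independent and centered with $\mathbb E|\xi_k|^p\le\sigma_k^p$. Then $e_k''=\xi_k/(1+|z_k|)$ is of the required class, and

$$u_{k+1}=t_k+\alpha_k\xi_k.$$

On the event $\{u_k\to0\}$ we have $t_k-u_k=o(\beta_k)$, and $u_{k+1}-u_k$ is negligible. So $\{\alpha_k\xi_k\}$ is negligible on that event. We choose $\xi_k$ so that this has probability zero.

If $\sum\sigma_k^p=\infty$, let $\xi_k$ take each of the values $\pm1$ with probability $\frac12\min\{1,\sigma_k^p\}$, and the value $0$ otherwise. By the second Borel–Cantelli lemma, almost surely $|\xi_k|=1$ infinitely often.

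Otherwise $\sum_je^{-c/V_j}=\infty$ for some $c>0$. Let $\xi_k$ be centered Gaussian with $\mathbb E|\xi_k|^p=\sigma_k^p$. The sums $Z_j=\sum_{k\in I_j}\alpha_k\xi_k$ are independent centered Gaussians. Their variances are at least $c_1V_j$ for a constant $c_1>0$. A standard Gaussian $Z$ satisfies $\mathbb P(|Z|>s)\ge c_0e^{-s^2}$ for all $s\ge0$, with $c_0>0$. Hence

$$\mathbb P\big(|Z_j|>\sqrt{cc_1}\big)\ge c_0e^{-c/V_j}.$$

By the second Borel–Cantelli lemma, almost surely $|Z_j|>\sqrt{cc_1}$ infinitely often. ∎

By Theorem 1(b), Algorithms 1 and 2 cannot in general tolerate noise of constant size. The next method can. It relaxes the update, and it replaces the first evaluation of $A$ by a running average of earlier samples. Reusing earlier values goes back to Popov [25], and averaging sampled directions is a classical device in stochastic optimization [26].

---

**Algorithm 3** (Single-sample inertial Tseng method)

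**Step 0.** Choose $u_0,u_1,d_1\in\mathcal H$ and deterministic sequences $\tau_k\in(0,1]$ and $\lambda_k>0$. Put $\gamma_k=\tau_k\lambda_k$.

**Step 1.** Compute $t_k$ by (8), and set $y_k=P_C(t_k-\lambda_kd_k)$.

**Step 2.** Obtain $g_k=Ay_k+\zeta_k$ and $f_k=Tt_k+\zeta_k'$.

**Step 3.** Set
$$u_{k+1}=t_k+\gamma_k\big[y_k-t_k+\lambda_k(d_k-g_k)\big]+\gamma_k(f_k-t_k).$$

**Step 4.** Set $d_{k+1}=(1-\tau_k)d_k+\tau_kg_k$.

---

Here $\zeta_k=(1+\|y_k\|)e_k$ and $\zeta_k'=(1+\|t_k\|)e_k'$. We use one filtration $\{\mathcal G_k\}$ for both errors, and everything computed up to Step 1 of iteration $k$ is $\mathcal G_k$-measurable. The errors $e_k$ and $e_k'$ may be correlated with each other.

**Theorem 2.** *Assume (A1)–(A3). Let $p\in(1,2]$, and let both error sequences of Algorithm 3 satisfy (7) with a constant $\sigma_k=\sigma$. Suppose that $\{\lambda_k\}$ is nonincreasing and*

$$\tau_k\lambda_k^4=o(\beta_k),\qquad\beta_k=o(\tau_k\lambda_k^3),\qquad\sum_k\tau_k^p<\infty. \tag{14}$$

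*Then $\|u_k-r\|\to0$ almost surely. In particular, the choice*

$$\beta_k=\frac1{k+1},\qquad\tau_k=\frac{\log(k+2)}{k+1},\qquad\lambda_k=\big(\log(k+2)\big)^{-2/7} \tag{15}$$

*works for every $L$, $\rho$, $\sigma$ and $p>1$.*

**Proof.** By (14),

$$\lambda_k\to0,\qquad\tau_k\to0,\qquad\gamma_k=o(\tau_k),\qquad\beta_k=o(\gamma_k\lambda_k^2),\qquad\gamma_k\lambda_k^3=o(\beta_k).$$

In this proof $K$ denotes deterministic constants, and all estimates hold beyond a deterministic index. Define

$$D_k=d_k-Au_k,\qquad x_k=\lambda_k\|D_k\|,\qquad W_k=\varphi_k+x_k^2,\qquad S_k=\sqrt{1+W_k}.$$

Put $n_k=(t_k-y_k)/\lambda_k-d_k\in N_C(y_k)$, and

$$G_k=\lambda_k(Ay_k+n_k),\qquad F_k=t_k-Tt_k,\qquad v_k=t_k-\gamma_k(G_k+F_k).$$

All these quantities are $\mathcal G_k$-measurable, and

$$u_{k+1}=v_k+\gamma_k(\zeta_k'-\lambda_k\zeta_k). \tag{16}$$

By (3), $\|F_k\|\le2\|t_k-r\|/(1-\rho)$. Also $\lambda_k\|d_k\|\le x_k+\lambda_k\|Au_k\|$. Hence the norms of $t_k,y_k,G_k,F_k,v_k$ are at most $KS_k$, and

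$$\|t_k-u_k\|\le K\beta_kS_k,\qquad\|v_k-u_k\|\le K\gamma_kS_k. \tag{17}$$

Let $\eta_k=\|e_k\|+\|e_k'\|$ and $\bar\eta_k=\mathbb E[\eta_k\mid\mathcal G_k]\le2\sigma$. The sequences $\tau_ke_k$, $\tau_ke_k'$ and $\tau_k(\eta_k-\bar\eta_k)$ satisfy (7) with moment bounds $O(\tau_k)$. Since $p\le2$, Lemma 3 applies to each of them.

Call a *noise term* any expression $S_k^2X_k$ in which $X_k$ is a finite sum of terms of two kinds: products of these three sequences with bounded $\mathcal G_k$-measurable multipliers, and constant multiples of $\tau_k^2\eta_k^2$. By Lemma 3, every such $\{X_k\}$ is almost surely negligible.

**Claim 1.** *For each $\delta>0$ and all large $k$,*

$$\varphi_{k+1}\le(1-\beta_k)\varphi_k+\delta\beta_k-\tfrac14\gamma_ka_k^2+8\gamma_kx_k^2+o(\beta_k)S_k^2+\text{a noise term}. \tag{18}$$

Put $\tilde x_k=x_k+\beta_kS_k$. By (17) and $\lambda_k\to0$,

$$\|G_k-(t_k-y_k)\|=\lambda_k\|Ay_k-d_k\|\le\lambda_kL(a_k+\|t_k-u_k\|)+x_k\le\tfrac14a_k+\tilde x_k.$$

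By (4) and $n_k\in N_C(y_k)$, we have $\langle G_k,y_k-r\rangle\ge0$. Therefore

$$\langle G_k,t_k-r\rangle\ge\tfrac34a_k^2-\tilde x_ka_k\ge\tfrac12a_k^2-\tilde x_k^2,\qquad\|G_k\|^2\le8a_k^2+2\tilde x_k^2.$$

Expanding $\|v_k-r\|^2$ and using (3) and $\gamma_k\to0$, we obtain

$$\|v_k-r\|^2\le\|t_k-r\|^2-\tfrac12\gamma_k\big(a_k^2+(1-\rho)\|F_k\|^2\big)+3\gamma_k\tilde x_k^2.$$

Next,

$$\beta_k\mathcal R(t_k,y_k,n_k,t_k)=\beta_k\big(a_k^2+\lambda_k^{-2}\|G_k\|^2+\|F_k\|^2\big)=o(\gamma_k)\big(a_k^2+\tilde x_k^2+\|F_k\|^2\big).$$

So Lemma 5 gives

$$\|v_k-r\|^2\le(1-\beta_k)\varphi_k+\delta\beta_k-\tfrac14\gamma_ka_k^2+4\gamma_k\tilde x_k^2.$$

We have $\tilde x_k^2\le2x_k^2+2\beta_k^2S_k^2$. Finally, by (16),

$$\varphi_{k+1}\le\|v_k-r\|^2+2\gamma_k\langle\zeta_k'-\lambda_k\zeta_k,v_k-r\rangle+K\tau_k^2\eta_k^2S_k^2.$$

The last two terms form a noise term, which proves (18).

**Claim 2.** *For all large $k$,*

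$$x_{k+1}^2\le(1-\tfrac34\tau_k)x_k^2+K\gamma_k\lambda_ka_k^2+K\gamma_k\lambda_k^3S_k^2+\text{a noise term}. \tag{19}$$

Step 4 gives $D_{k+1}=\bar D_k+\tau_k\zeta_k+(Av_k-Au_{k+1})$, where

$$\bar D_k=(1-\tau_k)D_k+\tau_k(Ay_k-Au_k)+Au_k-Av_k$$

is $\mathcal G_k$-measurable. Put $\bar x_k=\lambda_k\|\bar D_k\|$. By (17) and $\gamma_k=\tau_k\lambda_k$,

$$\bar x_k\le(1-\tau_k)x_k+\tau_kK(\lambda_ka_k+\lambda_k^2S_k).$$

In particular, $\bar x_k\le KS_k$. Convexity of the square gives

$$\bar x_k^2\le(1-\tau_k)x_k^2+K\gamma_k\lambda_ka_k^2+K\gamma_k\lambda_k^3S_k^2. \tag{20}$$

By (16), $\|Av_k-Au_{k+1}\|\le K\gamma_kS_k\eta_k$. Since $\lambda_{k+1}\le\lambda_k$, it follows that

$$x_{k+1}^2\le\bar x_k^2+2\lambda_k^2\tau_k\langle\bar D_k,\zeta_k\rangle+K\lambda_k\gamma_k\bar x_kS_k\eta_k+K\tau_k^2\eta_k^2S_k^2.$$

The second and fourth terms on the right are noise terms. In the third, write $\eta_k=(\eta_k-\bar\eta_k)+\bar\eta_k$. The centered part is a noise term. By Young's inequality and $\bar\eta_k\le2\sigma$, the remaining part is at most

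$$\tfrac14\tau_k\bar x_k^2+K\lambda_k^2\gamma_k^2\tau_k^{-1}S_k^2=\tfrac14\tau_k\bar x_k^2+K\gamma_k\lambda_k^3S_k^2.$$

Combining this with (20) and $(1+\tau_k/4)(1-\tau_k)\le1-3\tau_k/4$ proves (19).

**Claim 3.** *$W_k\to0$ almost surely.*

For large $k$ we have $K\lambda_k\le1/4$ and $8\gamma_k+\beta_k\le3\tau_k/4$. Also $\gamma_k\lambda_k^3=o(\beta_k)$. Adding (18) and (19) therefore gives

$$W_{k+1}\le(1-\beta_k)W_k+\delta\beta_k+(1+W_k)\big(X_k+o(\beta_k)\big),$$

where $\{X_k\}$ is almost surely negligible. Lemma 1, applied with $\delta=1,\frac12,\frac13,\dots$, shows that $W_k\to0$ almost surely. Hence $\varphi_k\to0$ almost surely.

For the choice (15),

$$\tau_k\lambda_k^3/\beta_k=(\log(k+2))^{1/7},\qquad\tau_k\lambda_k^4/\beta_k=(\log(k+2))^{-1/7},$$

and $\sum\tau_k^p<\infty$ for all $p>1$. A moment bound of order $p>2$ implies one of order $2$, so that case is covered as well. ∎

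## 4. Illustrations

We first make condition (6) explicit. We then show that the restriction $p>1$ cannot be removed.

**Example 1 (the critical noise level).** Suppose that $\sigma_k^2=o(\beta_k/\log B_k)$. Then $V_j=o(1/\log j)$, so the second part of (6) holds. If instead $\sigma_k^2\sim c_2\beta_k/\log B_k$ with $c_2>0$, then $V_j\sim c_2/\log j$, and the series in (6) diverges for $c<c_2$.

The table lists two standard cases. Under the stated condition on $p$, the first part of (6) holds at and below the critical level.

| $\beta_k$ | Moment order | Convergence is guaranteed if $\sigma_k^2$ is | It can fail if $\sigma_k^2$ is of order |
|---|---|---|---|
| $1/(k+1)$ | $p>2$ | $o\big(1/(k\log\log k)\big)$ | $1/(k\log\log k)$ |
| $(k+1)^{-b}$, $0<b<1$ | $p>2/b$ | $o\big(1/(k^b\log k)\big)$ | $1/(k^b\log k)$ |

For $1<p\le2$, the exact condition is $\sum\sigma_k^p<\infty$, whatever the sequence $\{\beta_k\}$.

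**Example 2 (batch sizes).** Suppose each evaluation averages $N_k$ conditionally independent unbiased samples, whose normalized errors have uniformly bounded moments of order $p\ge2$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\sigma_k=O(N_k^{-1/2})$.

If $\beta_k=(k+1)^{-b}$ with $0<b<1$ and $p>2/b$, then Algorithms 1 and 2 converge almost surely with

$$N_k=\lceil k^b\log^2(k+1)\rceil.$$

These batch sizes do not satisfy the condition $\sum1/N_k<\infty$ of [9,10]. If all moments are finite, $b$ can be arbitrarily small.

**Example 3 (a first moment is not enough).** Let $\mathcal H=\mathbb R$, $C=[0,1]$, $T=I$ and $A\equiv-m$ with $m\ge0$. Conditions (A1)–(A3) hold. We have $r=0$ when $m=0$, and $r=1$ when $m>0$.

Let the $i$-th evaluation of $A$ return $-Y_i$, where the $Y_i$ are independent with a common law $P$ that has finite first moment and mean $m$. The errors then satisfy (7) with $p=1$ and a constant $\sigma$.

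*No algorithm that learns about $A$ only through these evaluations has outputs converging in probability to $r$ for every such $P$. This remains true for randomized algorithms.*

The reason is that a mean cannot be tested under a first moment alone, as studied by Dembo and Peres [27]. Here is a direct proof.

Suppose that such an algorithm exists, and let $\hat u_n$ be its output after $n$ evaluations. Put $m_j=0$ for even $j$ and $m_j=2^{-j}$ for odd $j$. Let $r_j\in\{0,1\}$ be the corresponding solution. Start with $P_0=\delta_0$.

Given a finitely supported law $P_j$ with mean $m_j$, choose an integer $n_j\ge1$, larger than the previous ones, such that $|\hat u_{n_j}-r_j|<1/2$ with probability at least $3/4$ under $P_j$. Define

$$P_{j+1}=(1-q_j)P_j+q_j\delta_{s_j},\qquad q_j=\frac{2^{-j-4}}{n_j},\qquad q_js_j=m_{j+1}-(1-q_j)m_j.$$

Then $P_{j+1}$ has mean $m_{j+1}$, and $q_j|s_j|\le2^{-j}$. Hence $\int|s|\,dP_j\le2$ for all $j$, and

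$$\sum_j\int(1+|s|)\,d|P_{j+1}-P_j|<\infty.$$

So $P_j$ converges to a law $P$ with finite first moment and mean $\lim m_j=0$.

The total variation distance between $P$ and $P_j$ is at most $\sum_{i\ge j}q_i\le1/(8n_j)$. The laws of the first $n_j$ samples therefore differ by at most $1/8$. Under $P$, it follows that $\hat u_{n_j}>1/2$ with probability at least $5/8$ for every odd $j$. This contradicts $\hat u_n\to0$ in probability.

## 5. Discussion

1. **Relation to [1].** With exact evaluations, $Q_k\ge\mu/L$. The floor $\ell_k=\min\{\mu/L,\sup_{i\ge k}\beta_i^{1/3}\}$ is then never active, and Algorithms 1 and 2 reduce to the iterations of [1]. Thus Theorem 1(a) contains Theorems 1 and 2 of that paper, with $\sup\alpha_k<1-\rho$ made explicit.

2. **Biased errors.** The proof of Theorem 1(a) uses the errors only through the two conclusions of Lemma 3. Both survive the addition of an adapted bias whose norms are negligible. In particular, summable biases and biases of size $o(\beta_k)$ are allowed.

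3. **Meaning of sharpness.** Condition (6) is exact as a guarantee over the whole class of problems and errors. The counterexample uses noise in $T$ alone. A particular problem, or noise confined to $A$, may permit larger errors.

4. **Exact evaluations.** Even without noise, Theorem 2 removes the need to know $\rho$. It evaluates $A$ only once per iteration, and only at points of $C$. The price is that its step sizes tend to zero.

5. **Limitations.** All results are asymptotic. We prove no rate for $\|u_k-r\|$ and report no numerical experiments. The parameters (15) were chosen to cover every $p>1$ and have not been tuned for speed.
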